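# Arboricity and the Price of Robust Link Fault Isolation in Nonlinear Diffusively-Coupled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circulation added to the controller outputs of a diffusively-coupled network has no effect while all links work, and becomes visible when links fail. We ask how large a constant circulation must be in order to locate any number of faults under disturbances of size $\delta$. We consider scalar control-affine agents, all of them measured, and static controllers whose total action on each agent is at most $\delta$. For every connected graph with a cycle, and faults that leave it connected, the answer lies between $\delta\,2^a/(17a)$ and $20\delta\cdot 9^a$, where $a$ is the arboricity. These bounds do not involve the number of agents or the number of faults. If every proper subset of the links may fail, isolation is possible exactly on 2-connected graphs. The number of bits that an agent must resolve is then $\Theta(a+D+\log\Delta)$, where $\Delta$ is the maximum degree and $D$ is the least maximum degree of a spanning tree. The constructions are deterministic and come with decoders that do not enumerate fault sets. Their main tool is a theorem, in the spirit of Seymour's 6-flow theorem, on bounded flows that avoid prescribed linear relations at every vertex. We illustrate the results on a vehicle platoon.

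## I. Introduction

A multi-agent system depends on its communication links, so it should be able to tell which of them have failed. Models are never exact, and disturbances are always present. A fault detection and isolation (FDI) scheme is therefore useful only if it separates different faults by a definite margin, and it suits large networks only if this margin survives as the network grows.

Link faults have been studied mostly for linear agents. Rahimian and Preciado [2] locate a failed link from jumps in output derivatives. Conditions under which two topologies produce different trajectories appear in [3]–[5], and generic graph-theoretic conditions in [6]. Distributed FDI under uncertainty in the network model is treated in [7], and the probing of a resistor network with one faulty edge in [8]. Designing a small auxiliary input that separates given models under bounded uncertainty is the subject of active fault detection [9]. For link faults, the number of models to be separated is exponential in the number of links.

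Sharf and Zelazo [1] treated nonlinear passive networks by adding a constant bias to each edge controller. If the bias is a circulation, it cancels at every agent until a link fails. They showed that a random circulation detects faults on a 2-connected graph. On a $k$-connected graph they isolate $k-2$ faults, by switching to a second bias and testing every candidate graph. These results use exact models and give no margin. Their paper closes by asking for more robust methods that isolate more faults by using finer properties of the graph.

We identify the graph properties that govern robust isolation by a constant circulation. Let $\kappa$ be the best possible ratio between the amplitude of the circulation and the margin by which it separates fault sets. We prove the following.

- For faults that leave the graph connected, $2^a/(17a)\le\kappa\le5\cdot9^a$ on every connected graph with a cycle, where $a$ is the arboricity (Theorem 2). In particular, $\kappa\le1472$ for planar graphs of any size and degree.
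- For all proper subsets of the links, $\kappa$ is finite exactly on 2-connected graphs. It is then at most $a2^{a+O(D)}$, where $D$ is the least maximum degree of a spanning tree. The required resolution is exponential in both $a$ and $D$ on every such graph (Theorem 3).
- For measured scalar control-affine agents, and static controllers whose action is bounded by the disturbance level $\delta$, the least amplitude for which any monitor exists lies between $\delta\kappa$ and $4\delta\kappa$ (Theorem 4 and Corollary 1). Our monitor does not wait for a steady state.

The difficulty is that a circulation cannot be chosen edge by edge. Even to notice every single fault, it must stay away from zero on every edge that can fail. That this is possible with bounded amplitude is the nowhere-zero flow theorem of Jaeger [10], sharpened by Seymour [11]. Flows avoiding prescribed values on individual edges are studied in [12], [13]. The closest combinatorial result that we know is due to Lukoťka [14]. He constructs nowhere-zero flows in which adjacent edges have different absolute values, with amplitude linear in the maximum degree, whenever such flows exist. Like him, we build on Seymour's method of growing a graph by disjoint cycles. Our Theorem 1 excludes signed relations among any number of edges at a vertex, and its bound does not depend on the degrees.

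Section II collects background, and Section III states the problem. Section IV constructs the circulations and proves the lower bounds. Section V derives the monitor and its converse, and Section VI gives an example.

*Notations.* Throughout, $\mathcal G=(\mathbb V,\mathbb E)$ is a simple connected graph with $n$ vertices, $m$ edges and at least one cycle. Its edges are oriented arbitrarily. The column $\mathcal E_e$ of the incidence matrix $\mathcal E$ has $+1$ at the tail of $e$ and $-1$ at its head. The set of edges at $v$ is $\mathbb E(v)$, and $\Delta$ is the maximum degree.

The *arboricity* $a\ge2$ is the least number of forests partitioning $\mathbb E$. The *degeneracy* $k$ is the least number such that, in some ordering of $\mathbb V$, each vertex has at most $k$ later neighbors. Every subgraph has average degree less than $2a$, so $k\le2a-1$. The least maximum degree of a spanning tree is $D$. A *block* is a bridge or a maximal 2-connected subgraph. The signed indicator vector of a cycle $C$ is $\chi_C$. Other standard notions follow [15].

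## II. Diffusively-Coupled Networks and Circulations

### A. Biased Networks and Fault Signatures

We consider the control-affine agents and static controllers of [1], with a disturbance $d_i$:

$$\dot x_i=-f_i(x_i)+q_i(x_i)(u_i+d_i),\qquad y_i=h_i(x_i),\qquad \mu_e=\gamma_e(\mathcal E_e^\top y).\tag{1}$$

A *circulation* is a vector $w\in\mathbb R^{\mathbb E}$ with $\mathcal Ew=0$. We add it to the controller outputs. If the links in $F\subseteq\mathbb E$ have failed, then

$$u=-\sum_{e\notin F}\mathcal E_e(\mu_e+w_e)=-\sum_{e\notin F}\mathcal E_e\mu_e+b_w(F),\qquad b_w(F):=\sum_{e\in F}\mathcal E_ew_e.\tag{2}$$

We call $b_w(F)$ the *signature* of $F$. Since $b_w(\emptyset)=0$, the bias changes no trajectory of the faultless network. Convergence guarantees obtained from passivity, such as those of [16], are therefore unaffected.

### B. Modular Flows

A *flow modulo $M$* is a vector $g\in\mathbb Z_M^{\mathbb E}$ with $\mathcal Eg=0$. Its signatures are defined as in (2). By the Chinese remainder theorem, flows with coprime moduli combine into one flow modulo the product. The next lemma goes back to Tutte [17].

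**Lemma 1.** *Every flow modulo $M$ is congruent to an integer circulation $w$ with $\|w\|_\infty\le M-1$.*

*Proof.* Represent the flow by $g\in\{0,\dots,M-1\}^{\mathbb E}$. The vector $\mathcal Eg/M$ is integral. By total unimodularity, some integral $x$ satisfies $\mathcal Ex=\mathcal Eg/M$ and $\lfloor g/M\rfloor\le x\le\lceil g/M\rceil$. Take $w=g-Mx$. ∎

**Lemma 2.** *Let $g$ be a circulation or a modular flow on any graph. For every block $B$, the vector $b_g(F\cap B)$ can be computed from $b_g(F)$, and $b_g(B)=0$.*

*Proof.* Let $B$ be an end block. The two signatures agree at all vertices of $B$ except possibly its cut vertex. The entries of $b_g(F\cap B)$ sum to zero, which determines the remaining entry. Subtract this vector, delete the edges of $B$, and repeat. Taking $F=\mathbb E$ gives the last claim. ∎

The lower bounds use two classical theorems.

**Proposition 1.**

1. *(Nash-Williams [18]) Some $S\subseteq\mathbb V$ with $|S|\ge2$ spans more than $(a-1)(|S|-1)$ edges.*
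2. *(Win [19]) Let $j\ge3$. If $\mathcal G-S$ has at most $(j-2)|S|+2$ components for every $S\subseteq\mathbb V$, then $D\le j$.*

## III. Problem Formulation

We study two families of fault sets, neither of which has a preset bound on the number of faults:

$$\mathfrak F_{\rm c}=\{F:\ \mathcal G-F\text{ is connected}\},\qquad \mathfrak F_{\rm all}=\{F:\ F\ne\mathbb E\}.$$

The set $\mathbb E$ must be excluded, as it is in [1], because $b_w(\mathbb E)=b_w(\emptyset)$.

**Problem 1 (Robust Network Fault Isolation).** *Given a family $\mathfrak F$ and $\delta>0$, find a circulation $w$ and a monitor with the following property. From the outputs on a time window in which the fault set is a fixed $F\in\mathfrak F$, the monitor returns $F$. It must do so for every initial state and every measurable disturbance with $\|d(t)\|_\infty\le\delta$.*

Let $A(\mathfrak F,\delta)$ be the infimum of $\|w\|_\infty$ over all solutions, with any window length. We will compare it with a quantity that depends only on the graph.

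**Definition 1.** The *margin* of a circulation on $\mathfrak F$, and the best amplitude-to-margin ratio, are

$$\operatorname{sep}(w)=\min_{F\ne F'\in\mathfrak F}\|b_w(F)-b_w(F')\|_\infty,\qquad \kappa(\mathfrak F)=\inf\{\|w\|_\infty:\ \operatorname{sep}(w)\ge1\}.$$

The *resolution* is

$$\rho(\mathfrak F)=\inf\Big\{\max_v\sum_{e\in\mathbb E(v)}|w_e|:\ \operatorname{sep}(w)\ge1\Big\}.$$

The entry $b_w(F)_v$ ranges over an interval of length $\sum_{e\in\mathbb E(v)}|w_e|$. Thus $\log_2\rho$ measures the number of bits that an agent must resolve.

### A. Assumptions

The results of Section IV concern graphs alone. Section V uses the following assumptions.

**Assumption 1.** The functions in (1) are known and locally Lipschitz, $q_i>0$, and $h_i$ is strictly increasing. All outputs are measured. Under bounded inputs, the solutions of each agent exist for all time.

**Assumption 2.** There is a number $\nu$ such that $\sum_{e\in\mathbb E(v)}\sup|\gamma_e|\le\nu$ for every $v$.

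Assumption 2 holds for saturating controllers, such as those in the case study of [1]. The general theory of [1] does not need it, and Remark 2 shows how a time-varying bias avoids it. Bounded errors in the model of $f_i/q_i$ can be included in $d_i$.

## IV. Robust Differentiation Between Networks

### A. Flows That Avoid Local Relations

A *pattern* at a vertex $v$ is a vector $\sigma$ indexed by $\mathbb E(v)$. For a flow $g$, put

$$\langle\sigma,g\rangle_v=\sum_{e\in\mathbb E(v)}\mathcal E_{ve}\,\sigma_e\,g_e.$$

Two fault sets have the same signature at $v$ exactly when $\langle\sigma,g\rangle_v=0$, where $\sigma$ is the difference of their indicator vectors. This always holds if $\sigma$ is constant. Other patterns can be excluded at all vertices simultaneously, at a cost linear in their number per vertex.

**Theorem 1.** *At each vertex $v$ of a 2-connected graph, let $L_v$ be a list of at most $N$ nonconstant patterns with entries in $\{0,\pm1\}$, where $N\ge1$. Let $p>4N+3$ be prime and let $p_0\in\{3,5\}$. Then there is a flow $g$ modulo $p_0p$ such that $\langle\sigma,g\rangle_v\ne0$ for all $v$ and all $\sigma\in L_v$.*

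The proof rests on a lemma about patterns with arbitrary entries in $\mathbb Z_p$. For this lemma we allow parallel edges, and we regard two vertices joined by at least two edges as 2-connected.

A *packing* is a possibly empty set $\mathcal C$ of vertex-disjoint cycles. A pattern at $v$ is *admissible* if it is nonconstant and, when a cycle of $\mathcal C$ passes through $v$, takes the same value on the two edges of that cycle at $v$. The packing is *good* if, for any lists of at most $N$ admissible patterns per vertex, there is a flow $g$ modulo $p$ such that

- $\langle\sigma,g\rangle_v\ne0$ for every listed pattern, and
- $g_e\ne0$ for every edge outside the cycles of $\mathcal C$.

**Lemma 3.** *Let $p>4N+3$ be prime, and let $e_0$ be an edge of a 2-connected loopless multigraph. Then there is (a) a good packing with a cycle through $e_0$, and (b) a good packing that avoids both ends of $e_0$.*

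The lemma is proved in the appendix.

*Proof of Theorem 1.* Take a good packing $\mathcal C$. It provides a flow modulo $p$ that handles the admissible patterns. Modulo $p_0$, use the flow $\sum_{C\in\mathcal C}\chi_C$. A listed pattern that is not admissible differs on the two cycle edges $e,e'$ at its vertex. Its value on this flow is $\pm(\sigma_e-\sigma_{e'})\in\{\pm1,\pm2\}$, which is nonzero modulo $p_0$. Combine the two flows. ∎

We will apply the theorem to all nonconstant patterns supported on at most $j$ specified edges at each vertex. Up to sign, there are at most $N=(3^j-1)/2$ of them. By Bertrand's postulate, we may then choose

$$2\cdot3^j+1<p\le4\cdot3^j+1.\tag{3}$$

### B. Faults That Leave the Network Connected

**Theorem 2.** *Every connected graph with a cycle satisfies*

$$\frac{2^a}{17a}\ \le\ \kappa(\mathfrak F_{\rm c})\ \le\ 12\cdot3^k+2\ \le\ 5\cdot9^a.$$

*The upper bound is achieved by an integer circulation $w$ for which $F\in\mathfrak F_{\rm c}$ can be computed from $b_w(F)$ in $2^k\operatorname{poly}(n)$ operations.*

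*Proof.* We begin with the upper bound. In each 2-connected block $B$, order the vertices so that each has at most $k$ later neighbors. Let $L_v$ consist of the nonconstant $\{0,\pm1\}$-patterns in $B$ supported on the edges from $v$ to later vertices, taken up to sign. Theorem 1 with $p_0=3$, together with (3) and Lemma 1, gives an integer circulation on $B$ of amplitude at most $3p-1\le12\cdot3^k+2$. Put $w=0$ on the bridges.

Let $F\in\mathfrak F_{\rm c}$. Then $F$ contains no bridge, and $B-F$ is connected for every block $B$. In particular, every vertex of $B$ keeps a working edge of $B$. By Lemma 2, we can decode each block separately.

Visit the vertices of $B$ in order. On reaching $v$, we know the status of its edges to earlier vertices. Try the at most $2^k$ assignments to its other edges. Keep those that match the signature at $v$ and leave $v$ a working edge. The true assignment is kept.

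Suppose that two assignments are kept. Their difference $\sigma$ is nonzero and satisfies $\langle\sigma,w\rangle_v=0$. It is not constant, since otherwise one assignment would fail every edge at $v$. So $\sigma$ or $-\sigma$ lies in $L_v$, a contradiction. The procedure therefore recovers $F$. Distinct integer signatures differ by at least one, so $\operatorname{sep}(w)\ge1$. The last inequality of the theorem follows from $k\le2a-1$.

For the lower bound, let $\operatorname{sep}(w)\ge1$ and take $S$ from Proposition 1. Since $\mathcal G$ is simple, $|S|>2(a-1)$. Fix a spanning tree of $\mathcal G$, and let $Y$ be the set of non-tree edges with both ends in $S$. Then

$$|Y|>(a-2)(|S|-1)\ge(a-\tfrac52)|S|.$$

All subsets of $Y$ belong to $\mathfrak F_{\rm c}$, and their signatures vanish outside $S$. At $v\in S$, they lie in an interval of length $W_v=\sum_{e\in Y\cap\mathbb E(v)}|w_e|$. A half-open unit cube contains at most one of these signatures. Writing $\overline W$ for the average of the $W_v$, we get

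$$2^{|Y|}\le\prod_{v\in S}(W_v+1)\le(\overline W+1)^{|S|},\qquad\text{so}\qquad \overline W+1\ge2^{a-5/2}.\tag{4}$$

Since $|Y|\le a|S|$, we have $\overline W\le2a\|w\|_\infty$. Also $\|w\|_\infty\ge1$, because a single edge of a cycle is a fault set in $\mathfrak F_{\rm c}$. Hence $3a\|w\|_\infty\ge2^{a-5/2}$, and $3\cdot2^{5/2}<17$. ∎

Planar graphs have $k\le5$. Taking $N=121$ and $p=491$ gives $\kappa(\mathfrak F_{\rm c})\le1472$.

**Remark 1.** Suppose that the random circulation of [1] is drawn in a basis of fundamental cycles. Its values on the $m-n+1$ non-tree edges are then independent standard Gaussians, and its margin is at most the least of their absolute values. Its amplitude-to-margin ratio is thus typically at least of order $m-n+1$, even on planar graphs.

### C. Arbitrary Faults

An agent that loses all its links has signature zero, exactly like an agent that loses none. The decoder above can then no longer proceed vertex by vertex, and a second graph parameter enters.

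**Theorem 3.** *If $\mathcal G$ is not 2-connected, then $\kappa(\mathfrak F_{\rm all})=\infty$. If $\mathcal G$ is 2-connected, then*

$$\max\Big\{\frac{2^a}{17a},\ \frac{2^{D-3}-1}{\Delta}\Big\}\ \le\ \kappa(\mathfrak F_{\rm all})\ \le\ a\,2^a\,3^{7D+14},$$

*and, with absolute implied constants,*

$$\log_2\rho(\mathfrak F_{\rm all})=\Theta(a+D+\log\Delta).$$

*The upper bounds are achieved by an integer circulation $w$ for which $F\in\mathfrak F_{\rm all}$ can be computed from $b_w(F)$ in $2^{O(D)}\operatorname{poly}(n)$ operations.*

Call a set $Y$ of edges *settled* once the decoder has either computed $F\cap Y$ or established that $F\cap Y\in\{\emptyset,Y\}$. Single edges are settled from the start. We use two rules.

- **(R1)** Subsets of a settled set are settled. So is the union of two intersecting settled sets.
- **(R2)** Suppose that the decoder has a list of candidates containing $F\cap Y$, and that any two of their indicator vectors differ by a constant. Then $Y$ is settled.

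An *$\ell$-ordering* of a graph is a linear order of its edges together with an *owner* for each edge other than the first. The owner of $e$ is an end of $e$ that is also an end of a smaller edge, and each vertex owns at most $\ell$ edges. The main step is the following lemma, which places no bound on the degrees.

**Lemma 4.** *Let $\mathcal G_0=(\mathbb V,\mathbb E_0)$ be a 2-connected graph with an $\ell$-ordering. There are an odd $M\le375\cdot3^{7\ell}$ and a flow $g$ modulo $M$ such that, for every $F$, the set $\mathbb E_0$ can be settled from $b_g(F)$ in $2^{O(\ell)}\operatorname{poly}(n)$ operations.*

*Proof.* We first fix a sequence of merges of edge sets, independently of $F$. We then construct a flow that lets the decoder follow this sequence.

*1) Clusters.* We maintain a partition of $\mathbb E_0$ into *clusters*, initially singletons. Clusters are ordered by their least edges. The owner $o(X)$ of a cluster $X$ is the owner of its least edge, and the first cluster has a dummy owner $\infty$. Merging never increases the number of clusters that a vertex owns.

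A cluster *touches* $v$ if it contains an edge at $v$. Let $X_v$ be the cluster containing the least edge at $v$. By the definition of an owner,

$$X_v\text{ is smaller than every cluster owned by }v.\tag{5}$$

We also maintain a bipartite graph $\Lambda$ on $\mathbb V\cup\mathbb E_0$. Its edges, called *ties*, are pairs $(v,e)$ with $v$ an end of $e$. Initially there are none. To *tie $v$ to a cluster* means to add one tie from $v$ to an edge of that cluster. We keep the following invariant:

**(I)** Any two edges of a cluster $X$ are joined by a path of $\Lambda$ inside $\mathbb V\cup X$.

While there is more than one cluster, we perform one of two steps.

*Step A.* Suppose that some vertex $v$ is touched by at least two and at most $2\ell$ clusters. Record the partition that they induce on $\mathbb E_0(v)$, tie $v$ to each of them, and merge them. This preserves (I), and it happens at most once for each $v$.

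*Step B.* Suppose that Step A is unavailable. Call a vertex that owns a cluster a *hub*. By (5), a hub $v$ is touched by at least two clusters, and hence by at least $2\ell+1$. One of them, say $X_v'$, has an owner different from both $v$ and $o(X_v)$.

Form a digraph on the hubs and $\infty$, with arcs $v\to o(X_v)$ and $v\to o(X'_v)$. Each hub has two distinct out-neighbors other than itself. By (5), following arcs of the first kind passes through strictly decreasing clusters, and so leads to $\infty$.

Let $Z$ be a minimal nonempty set of hubs with at most one out-neighbor outside $Z$. The set of all hubs qualifies, so $Z$ exists. Since every hub reaches $\infty$, there is exactly one such out-neighbor, which we call $z$. The set $Z$ has three properties.

1. $|Z|\ge2$, because each hub has two out-neighbors.
2. $Z$ is strongly connected. Indeed, the set reachable within $Z$ from any of its hubs also qualifies.
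3. For distinct $v,v'\in Z$, some directed path from $v'$ to $z$ avoids $v$. Otherwise the set reachable from $v'$ within $Z\setminus\{v\}$ has no outside out-neighbor but $v$, contradicting minimality.

Let $\mathcal X=\{X_v,X_v':v\in Z\}$. Define a bipartite graph $\Gamma$ by joining each $v\in Z$ to $X_v$, to $X'_v$, and to the clusters of $\mathcal X$ that it owns. If $z$ owns at least two clusters of $\mathcal X$, then $z\ne\infty$, and we also add $z$ and join it to those clusters.

We claim that *$\Gamma$ is connected, and remains connected when any one hub is deleted.* Property 2 shows that $Z\cup\mathcal X$ is connected without $z$. Now delete some $v\in Z$. The clusters of $\mathcal X$ owned by $z$ lie in one component, by the definition of $\Gamma$. By property 3, this component contains $Z\setminus\{v\}$. Every other cluster of $\mathcal X$ is adjacent to two distinct hubs of $Z$, namely its owner and a hub that selected it. So it lies in that component too, and the claim follows.

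For each edge $(v,X)$ of $\Gamma$, tie $v$ to $X$. Then merge all clusters of $\mathcal X$. This preserves (I) and completes Step B.

*2) Degrees in $\Lambda$.* In Step B, a hub $v\in Z$ owns some number $c\ge1$ of clusters of $\mathcal X$, by properties 1 and 2. It gains at most $c+2\le3c$ ties. By (5), it does not own the merged cluster, so the number of clusters that it owns drops by $c$. If $z$ belongs to $\Gamma$ and owns $c\ge2$ clusters of $\mathcal X$, it gains at most $c$ ties and its count drops by $c-1$.

Thus a vertex gains at most $3\ell$ ties in all Steps B together. Including Step A, every vertex has degree at most $5\ell$ in the final graph $\Lambda$.

*3) Two flows.* Let $v$ be a vertex used in Step A, with recorded parts $Y_1,\dots,Y_r$, where $2\le r\le2\ell$. Introduce new vertices $v_1,\dots,v_r$, move the ends of the edges of $Y_i$ from $v$ to $v_i$, and join $v$ to each $v_i$.

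This operation preserves 2-connectivity. Before it, deleting $v$ leaves a connected graph, and every $v_i$ has an edge to that graph. So neither $v$ nor any $v_i$ is a cut vertex afterwards. No other vertex becomes one, because $v$ was replaced by a connected star.

Perform the operation at all vertices used in Step A. Apply Theorem 1 with $p_0=3$, listing all nonconstant $\{0,\pm1\}$-patterns, up to sign, at the centers of the stars. Contracting the stars gives a flow $g^A$ on $\mathcal G_0$ modulo $3p$, where $p$ satisfies (3) with $j=2\ell$. At every such $v$,

$$\langle\sigma,g^A\rangle_v\ne0\quad\text{for each nonconstant }\{0,\pm1\}\text{-pattern that is constant on every }Y_i.\tag{6}$$

Next apply Theorem 1 with $p_0=5$ to each 2-connected block of $\Lambda$, again listing all nonconstant patterns up to sign. Put zero on the bridges. This gives a flow modulo $5p'$, where $p'$ satisfies (3) with $j=5\ell$. The graph $\Lambda$ is a subgraph of the subdivision of $\mathcal G_0$, so this flow defines a flow $g^B$ on $\mathcal G_0$.

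The moduli $3p$ and $5p'$ are coprime. Let $g$ combine $g^A$ and $g^B$ modulo $M=15pp'\le375\cdot3^{7\ell}$.

*4) Decoding.* Regard a tie $(v,e)$ as failed when $e\in F$. The resulting signature on $\Lambda$ equals $b_{g^B}(F)$ on $\mathbb V$ and is zero on $\mathbb E_0$. Lemma 2 gives the signature of each block of $\Lambda$.

In a 2-connected block, the edges tied to any one vertex are settled by (R2), after at most $2^{5\ell}$ trials. By (R1), the set of all edges appearing in that block is settled. Hence

$$\text{the edges of }\mathcal G_0\text{ appearing on any one cycle of }\Lambda\text{ form a settled set.}\tag{7}$$

We now show by induction that every cluster can be settled.

In Step A, the clusters touching $v$ are settled. This leaves at most $2^{2\ell}$ candidates for $F\cap\mathbb E_0(v)$, and their differences are constant on each recorded part. Keep those that match the signature of $g^A$ at $v$. By (6) and (R2), $\mathbb E_0(v)$ is settled. By (R1), so is the merged cluster.

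In Step B, let $X,X'$ be neighbors of a hub $v$ in $\Gamma$. There is a path from $X$ to $X'$ in $\Gamma-v$. Using the ties of this step and (I), expand it to a closed walk in $\Lambda$ that starts from $v$ into $X$ and ends at $v$ from $X'$. Any intermediate visit to $v$ occurs between two edges of one cluster. Cut the walk at all visits to $v$:

$$v,e_1,\dots,e_1',\ v,e_2,\dots,e_2',\ v,\ \dots,\ v,e_r,\dots,e_r',\ v.$$

Here $e_1\in X$ and $e_r'\in X'$, and $e_i'$ lies in the same cluster as $e_{i+1}$. The nodes $e_i$ and $e_i'$ are neighbors of $v$ joined in $\Lambda-v$, so they are equal or lie on a common cycle of $\Lambda$. By (7) and (R1), $X\cup X'$ is settled. Since $\Gamma$ is connected, the merged cluster is settled.

The last cluster is $\mathbb E_0$, which proves the lemma. ∎

*Proof of Theorem 3.* If $\mathcal G$ is not 2-connected, the edges of a block form a nonempty proper subset of $\mathbb E$. Its signature is zero by Lemma 2, so no circulation has a positive margin. Assume from now on that $\mathcal G$ is 2-connected.

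*A sparse subgraph.* Let $T$ be a spanning tree of maximum degree $D$. Build a 2-connected spanning subgraph $H$ from a cycle by adding ears, each with at least one interior vertex. Assign the edges of the cycle bijectively to incident vertices. Assign the edges of each ear to incident interior vertices, at most two to each.

Put $\mathcal G_0=T\cup H$. Root $T$ at a leaf and order its edges by depth. Let each tree edge but the first be owned by its end nearer the root. Place the other edges of $H$ last, owned by their assigned vertices. This is a $(D+1)$-ordering. Take the flow modulo $M$ from Lemma 4, and extend it by zero to $\mathcal G$.

*The remaining edges.* Order $\mathbb V$ so that each vertex has at most $2a-1$ later neighbors, and orient all edges forwards. Partition $\mathbb E\setminus\mathbb E_0$ into forests $T_0,\dots,T_{a-1}$. Let $Q$ be a power of two with $2a2^a\le Q<4a2^a$. Put $g'_e=2^j$ on $T_j$, and complete this to a flow $g'$ modulo $Q$ using the edges of $T$.

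Combine the two flows and apply Lemma 1. We obtain an integer circulation with

$$\|w\|_\infty<MQ\le1500\,a2^a3^{7D+7}\le a2^a3^{7D+14}.$$

*Decoding.* Lemma 4 either gives $F\cap\mathbb E_0$ or leaves the two candidates $\emptyset$ and $\mathbb E_0$. Each candidate has at most one extension consistent with $b_{g'}(F)$. To find it, subtract the contribution of the candidate. Modulo 2, what remains is the degree vector of $F\cap T_0$, which determines this subset of a forest by removing leaves. Subtract its contribution, divide by two, and continue with $T_1$, and so on.

Suppose that both candidates extend, to sets $F_1$ and $F_2$ with the same signature, where $F_1\cap\mathbb E_0=\emptyset$ and $F_2\supseteq\mathbb E_0$. Let $\sigma$ be the sum of the indicator vectors of $F_1$ and $\mathbb E\setminus F_2$. It has entries in $\{0,1,2\}$, vanishes on $\mathbb E_0$, and satisfies $\sum_e\sigma_eg'_e\mathcal E_e=0$ modulo $Q$.

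If $\sigma\ne0$, consider the first vertex met by its support. All edges of the support at that vertex point away from it. The sum there is therefore positive and at most $(2a-1)2^a<Q$, a contradiction. Hence $F_1=\emptyset$ and $F_2=\mathbb E$. The latter is excluded from $\mathfrak F_{\rm all}$, so $F$ is recovered and $\operatorname{sep}(w)\ge1$.

*Lower bounds.* Let $w$ be any circulation with $\operatorname{sep}(w)\ge1$, and put $W=\max_v\sum_{e\in\mathbb E(v)}|w_e|$. Single faults give $W\ge\Delta$. Since $\mathfrak F_{\rm c}\subseteq\mathfrak F_{\rm all}$, the lower bound of Theorem 2 applies, and (4) gives $W+1\ge2^{a-5/2}$.

We claim that also $W+1\ge2^{D-3}$, which is trivial for $D\le3$. For $D\ge4$, Win's theorem with $j=D-1$ gives a nonempty $S$ such that $\mathcal G-S$ has $c>(D-3)|S|+2$ components. Set one component aside. For any collection of the others, fail every edge with an end in a chosen component.

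These are $2^{c-1}$ distinct members of $\mathfrak F_{\rm all}$. Each vertex outside $S$ loses all of its edges or none, so their signatures vanish outside $S$. Counting as in (4) gives $2^{c-1}\le(W+1)^{|S|}$, which proves the claim.

Finally, every circulation satisfies $W\le\Delta\|w\|_\infty$. This gives the remaining bound on $\kappa$, and

$$\max\{\Delta,\ 2^{a-5/2}-1,\ 2^{D-3}-1\}\le\rho(\mathfrak F_{\rm all})\le\Delta\,a2^a3^{7D+14}.$$

Taking logarithms completes the proof. ∎

**Example 1.** Three classes of graphs show the roles of the two parameters.

- A 3-connected planar graph has $a\le3$, and $D\le3$ by Barnette's theorem [20]. So $\kappa(\mathfrak F_{\rm all})$ is bounded by an absolute constant.
- A 2-connected graph with a Hamiltonian path has $D=2$. Both families then satisfy $\log_2\kappa=a+O(\log a)$. For the complete graph this is $n/2+O(\log n)$.
- The complete bipartite graph $K_{2,r}$, with $r\ge2$, has $a=2$, $\Delta=r$ and $D>r/2$. So $\kappa(\mathfrak F_{\rm c})$ is bounded, while $\kappa(\mathfrak F_{\rm all})$ grows exponentially in $r$.

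## V. Monitoring Network Faults Under Disturbances

### A. Monitoring With a Constant Bias

Agent $i$ can recover $x_i$ from $y_i$. Put $\xi_i=\int_0^{x_i}d\theta/q_i(\theta)$, so that $\dot\xi_i=-f_i/q_i+u_i+d_i$. On a window $[t,t+\tau]$, the agent computes

$$\hat b_i=\frac1\tau\Big(\xi_i(t+\tau)-\xi_i(t)+\int_t^{t+\tau}\frac{f_i(x_i(\theta))}{q_i(x_i(\theta))}\,d\theta\Big).\tag{8}$$

**Algorithm 1: Robust Network Fault Isolation**

1. Compute the integer circulation $w^\circ$ of Theorem 2 for $\mathfrak F_{\rm c}$, or of Theorem 3 for $\mathfrak F_{\rm all}$ on a 2-connected graph.
2. Choose $s>2(\delta+\nu)$ and $\tau>0$. Run the network with the bias $w=sw^\circ$.
3. At the end of each window, let agent $i$ report the integer nearest to $\hat b_i/s$.
4. Apply the decoder of the corresponding theorem to the reported vector.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $w$ be a circulation with margin $\operatorname{sep}(w)$ on $\mathfrak F$.*

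1. *If $\operatorname{sep}(w)>2(\delta+\nu)$, then some monitor solves Problem 1 with this bias, for any $\tau>0$. In particular, Algorithm 1 solves Problem 1.*
2. *If $\operatorname{sep}(w)\le2\delta-\nu$, then no monitor solves Problem 1 with this bias, even if it observes the whole state for all time.*

*Proof.* For the first part, $\hat b$ is the average of $u+d$ over the window. By (2), $\|\hat b-b_w(F)\|_\infty\le\delta+\nu$. So $b_w(F)$ is the unique signature nearest to $\hat b$. In Algorithm 1, the same estimate shows that rounding returns $b_{w^\circ}(F)$ exactly.

For the second part, let $F\ne F'$ attain the margin. Let $u_F(x)$ and $u_{F'}(x)$ be the corresponding feedback laws (2). For every state $x$,

$$\|u_F(x)-u_{F'}(x)\|_\infty\le\operatorname{sep}(w)+\nu\le2\delta.$$

From any initial state, let $x(t)$ be the undisturbed trajectory under the feedback $(u_F+u_{F'})/2$. Put $d(t)=\frac12\big(u_{F'}(x(t))-u_F(x(t))\big)$, so that $\|d(t)\|_\infty\le\delta$. Then $x(t)$ is the trajectory with fault set $F$ and disturbance $d$. It is also the trajectory with fault set $F'$ and disturbance $-d$. ∎

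**Corollary 1.** *Under Assumptions 1 and 2, if $\nu\le\delta$, then*

$$\delta\,\kappa(\mathfrak F)\le A(\mathfrak F,\delta)\le4\delta\,\kappa(\mathfrak F).$$

*In particular, $\delta\,2^a/(17a)\le A(\mathfrak F_{\rm c},\delta)\le20\delta\cdot9^a$, and $A(\mathfrak F_{\rm all},\delta)$ is finite if and only if $\mathcal G$ is 2-connected.*

*Proof.* By Theorem 4, a margin above $4\delta$ is sufficient and a margin above $\delta$ is necessary. The margin scales linearly with $w$. Now apply Theorems 2 and 3. ∎

Faults may also arrive during the run, provided that the fault set stays in $\mathfrak F$. We give no guarantee for a window in which the fault set changes. However, the monitor keeps no memory and never alters the bias, so later windows are unaffected. With consecutive windows, a fault set that persists for time $2\tau$ is reported within that time.

### B. Trading Amplitude for Time

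The exponential dependence on $a$ is the cost of using a single circulation. A time-varying circulation is equally invisible in the faultless network, and it can spread this cost over several windows.

**Corollary 2.** *There are at most $4a+3$ circulations with entries in $\{0,\pm1\}$ whose signatures together determine every $F\in\mathfrak F_{\rm c}$. Conversely, suppose that $P$ circulations have amplitude at most $A$, and that any two members of $\mathfrak F_{\rm c}$ have signatures at distance at least one under one of them. Then $P\log_2(2aA+1)\ge a-\frac52$.*

*Proof.* We use the binary decomposition of circulations, as in [21]. The odd entries of an integer circulation $w$ form an edge-disjoint union of cycles. Let $w^{(0)}$ be the sum of their signed indicator vectors. Then $(w-w^{(0)})/2$ is an integer circulation of amplitude at most $\lceil\|w\|_\infty/2\rceil$.

Since $5\cdot9^a\le2^{4a+2}$, repeating this writes the circulation of Theorem 2 as $\sum_{j=0}^{4a+2}2^jw^{(j)}$. Signatures are linear in the circulation, which proves the first claim. For the converse, repeat the count (4) with $P|S|$ coordinates. ∎

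Applying these circulations in turn, each scaled by any $s>2(\delta+\nu)$, therefore isolates a persistent fault set in $\mathfrak F_{\rm c}$ in $O(a)$ windows with amplitude $s$.

**Remark 2.** Alternating the sign of the bias removes the need for Assumption 2 and for a model of $f_i$. Apply $w$ on $[t,t+\tau]$ and $-w$ on $[t+\tau,t+2\tau]$. Suppose that $F$ is constant there, and that $f_i/q_i+\sum_{e\notin F}\mathcal E_{ie}\mu_e$ varies by at most $\omega$. Integrating $\dot\xi_i$ shows that

$$\frac{2\xi_i(t+\tau)-\xi_i(t)-\xi_i(t+2\tau)}{2\tau}$$

is within $\delta+\omega/2$ of $b_w(F)_i$. The first part of Theorem 4 then holds with $\omega/2$ in place of $\nu$, also for unbounded or dynamic controllers.

## VI. Case Study: A Two-Lane Platoon

The general constants are not optimized, and particular graphs admit much smaller biases. The following example can be checked by hand.

Consider vehicles with quadratic drag as in [1], with a constant thrust $c_i$:

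$$\dot x_i=-C_ix_i|x_i|+c_i+u_i+d_i,\qquad y_i=x_i,\qquad \gamma_e=\tanh.$$

The vehicles form two lanes $v_1,\dots,v_L$ and $v_1',\dots,v_L'$. Consecutive vehicles in a lane are linked, and so are $v_j$ and $v'_j$. Thus $\nu=3$.

For $1\le j<L$, put $\varphi_j=1$ if $j$ is odd and $\varphi_j=3$ if $j$ is even. Put $\varphi_0=\varphi_L=0$. Let $w^\circ$ send $\varphi_j$ along $v_j\to v_{j+1}$ and along $v'_{j+1}\to v'_j$, and send $\varphi_j-\varphi_{j-1}$ along $v_j'\to v_j$. This is a circulation of amplitude 3. At an interior vehicle $v_j$ with $j$ even, the signature reads as follows.

| Signature | Failed links at the vehicle |
|---|---|
| $3$ | front |
| $2$ | front and rear |
| $1$ | front and side |
| $0$ | none or all |
| $-1$ | rear |
| $-2$ | side |
| $-3$ | rear and side |

Every other interior vehicle has the same table, up to a sign and a relabeling of its links. At a corner, the two links make opposite nonzero contributions. So the links at each vehicle are settled, and (R1) recovers every $F\ne\mathbb E$.

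For $\delta=1$ we may take $s=9$. A bias of amplitude 27 then isolates every proper fault set, for every length of the platoon. With twenty vehicles, there are $2^{28}-1$ such sets. This graph is 2-connected but not 3-connected, so the isolation theorem of [1] does not apply to it.

## VII. Conclusion

We studied how well a constant circulation can separate link faults. For faults that leave the network connected, the logarithm of the best amplitude-to-margin ratio is linear in the arboricity, up to constants. For all proper fault sets of a 2-connected graph, the required resolution is $\Theta(a+D+\log\Delta)$ bits. For measured scalar control-affine agents with controllers bounded by the disturbance level, the same ratio determines the least bias that any monitor needs, within a factor of four.

The base of the exponential in Theorem 2 lies between 2 and 9. Theorem 3 shows that it is 2 for 2-connected graphs with bounded $D$, and we do not know whether this holds in general. The corresponding margins when only some agents are measured also remain open.

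## Appendix: Proof of Lemma 3

Let $K$ be the multigraph. We prove (a) and (b) together, by induction on the number of edges. If a cycle $C$ passes through $v$ along $e$ and $e'$, then $\langle\sigma,\chi_C\rangle_v=\pm(\sigma_e-\sigma_{e'})$. In particular, admissible patterns vanish on the cycles of the packing.

**Case 1: $K$ has at most three edges.** Take one cycle through $e_0$ for (a), and the empty packing for (b). There are at most $3N+3$ requirements, each asking that a linear functional be nonzero. None of these functionals vanishes on all flows, because any two edges lie on a common cycle. Fewer than $p$ hyperplanes cannot cover a vector space over $\mathbb Z_p$, so the packing is good.

**Case 2: the edges split into two sets, each of size at least two, with exactly two common vertices.** Call these vertices the *poles*. Add to each side a new edge $c$ between the poles, with opposite orientations on the two sides. This gives 2-connected multigraphs $K_1$ and $K_2$ with fewer edges than $K$. Assume that $e_0\in K_1$.

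Flows $g_1,g_2$ with $g_1(c)=g_2(c)$ glue to a flow $g$ on $K$. Let $\sigma$ be a pattern at a pole, with restrictions $\sigma^1,\sigma^2$ to the two sides. For every value $\theta\in\mathbb Z_p$ placed on $c$,

$$\langle\sigma,g\rangle=\langle(\sigma^1,\theta),g_1\rangle+\langle(\sigma^2,\theta),g_2\rangle.\tag{9}$$

Take a good packing $\mathcal C_1$ of $K_1$ of the required type. If it uses $c$, take a good packing $\mathcal C_2$ of $K_2$ with a cycle through $c$, and splice the two cycles through $c$ into one. Otherwise, take a good packing $\mathcal C_2$ that avoids the poles. In both cases we obtain a packing of $K$ of the required type. We show that it is good.

Let admissible lists be given. Pass each pattern at a vertex other than a pole to its own side. If a pattern $\sigma$ at a pole has $\sigma^2$ constant, with value $\theta$, put $(\sigma^1,\theta)$ on the list for $K_1$. This pattern is admissible, and the second term of (9) vanishes for it.

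Choose $g_1$ for these lists, and put $x=g_1(c)$. At most $2N$ patterns at the poles remain, and each has $\sigma^2$ nonconstant.

*Suppose that $\mathcal C_1$ does not use $c$.* Then $x\ne0$. For each remaining pattern, we can therefore choose $\theta$ so that the first term of (9) is zero. Put $(\sigma^2,\theta)$ on the list for $K_2$. It is admissible, because $\mathcal C_2$ avoids the poles. Choose $g_2$ for these lists. Since $g_2(c)\ne0$, we may rescale it so that $g_2(c)=x$. The glued flow meets all requirements.

*Suppose that $\mathcal C_1$ uses $c$.* Let $C\in\mathcal C_2$ be the cycle through $c$, directed so that $\chi_C(c)=1$. For each remaining pattern, let $\theta$ be its value on the other edge of $C$ at its pole. Then $(\sigma^2,\theta)$ is admissible, and we put it on the list for $K_2$. Choose a flow $g'$ for these lists.

Adding a multiple of $\chi_C$ affects no requirement in $K_2$, so we may assume that $g'(c)=0$. Put $g_2=x\chi_C+\lambda g'$. Every $\lambda\ne0$ meets the requirements in $K_2$. For each remaining pattern, (9) is an affine function of $\lambda$ with nonzero slope. At most $2N+1<p$ values of $\lambda$ are therefore excluded, and any other value works.

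**Case 3: neither case applies.** Then $K$ is simple and 3-connected. We follow the growth strategy of Seymour [11]; see also [14]. We construct connected subgraphs $J_0\subset J_1\subset\dots\subset J_t=K$.

For (a), let $J_0$ be a cycle through $e_0$, and put it in the packing. For (b), let $J_0$ be the edge $e_0$. Given $J_{j-1}\ne K$, with vertex set $R$, perform the first available operation:

1. Add a missing edge with both ends in $R$.
2. Add a vertex outside $R$ together with two edges from it to $R$.
3. Add a cycle of $K-R$ together with two disjoint edges from it to $R$, and put this cycle in the packing.

If the first two operations are unavailable, the third is available. Indeed, $K-R$ is then nonempty and has minimum degree at least two. An end block $B$ of $K-R$ is thus 2-connected and has at least three vertices. Let $B'$ be its vertex set without its cut vertex, if it has one.

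Suppose that no two edges between $B'$ and $R$ are disjoint. By König's theorem, one vertex meets all of these edges. Since $|B'|\ge2$ and $|R|\ge2$, deleting that vertex and the cut vertex disconnects $K$, which is impossible. So there are two disjoint edges, and their ends in $B$ lie on a common cycle of $B$.

Each operation adds a path between two distinct vertices of $R$. In the third operation, this path consists of the two connecting edges and an arc of the new cycle. Close the path inside $J_{j-1}$ to a cycle $Z_j\subseteq J_j$. Call the ends of the new edges outside the packing *marked* at step $j$. There are at most four marked vertices.

Now let admissible lists be given. We assign to each requirement an index $j\ge1$ such that its functional vanishes on $Z_1,\dots,Z_{j-1}$ but not on $Z_j$.

For an edge outside the packing, take the step at which it was added. For $e_0$ in case (b), take $j=1$, since $Z_1$ contains $e_0$.

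For a pattern $\sigma$ at $v$, take the first $j$ such that $\sigma$ is nonconstant on the edges of $J_j$ at $v$. Its functional vanishes on the earlier cycles. By admissibility, $j\ge1$ and $v$ is marked at step $j$. The two edges of $Z_j$ at $v$ carry different values of $\sigma$, for the following reasons:

- If $v\in R$, it gains exactly one edge, and $Z_j$ uses this edge and an old one.
- If $v$ is the new vertex of operation 2, then $Z_j$ uses both of its edges.
- If $v$ lies on the new cycle of operation 3, its two cycle edges carry equal values. The connecting edge must carry a different value, and $Z_j$ uses it together with one cycle edge.

Thus at most $4N+3$ requirements have any given index. Put $g=\sum_j\lambda_j\chi_{Z_j}$, and choose $\lambda_t,\lambda_{t-1},\dots,\lambda_1$ in this order. A requirement of index $j$ excludes one value of $\lambda_j$, and it is unaffected by $\lambda_1,\dots,\lambda_{j-1}$. Since $p>4N+3$, all requirements can be met. The packing is good, and the induction is complete. ∎
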